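# AN ESTIMATOR OF THE NUMBER OF COMPONENTS OF A MIXTURE OF UNKNOWN ELLIPTICAL DISTRIBUTIONS FROM FINITELY MANY PROJECTIONS

Claude

*Autonomous unpublished manuscript*

The number $m$ of components of a mixture of $k$-dimensional elliptical distributions is estimated from one-dimensional samples taken in finitely many fixed directions. Each component may have its own unknown radial law, with no condition on moments or smoothness. It is shown that almost every choice of $m(k+2)^2$ directions determines all such mixtures simultaneously and yields a strongly consistent estimator. No choice of fewer than $m$ directions determines the number of components, so the order in $m$ is exact.

*Key words and phrases:* Cramér–Wold theorem, elliptical distribution, finite mixture, number of components, one-dimensional projection, unknown generator.

## 1. Introduction

Let $k\ge2$. A distribution on $\mathbb R^k$ is called *elliptical* if it is the law of $\mu+\Sigma^{1/2}Z$, where $\Sigma$ is positive definite, the law of $Z$ is invariant under orthogonal transformations, and $\Pr\{Z=0\}=0$. Its *type* is the pair $(\mu,\Sigma)$, proportional matrices being identified. Consider

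$$P=\sum_{i=1}^m p_iP_i,\qquad p_i>0,\quad \sum_{i=1}^m p_i=1,\tag{1.1}$$

where $P_1,\dots,P_m$ are elliptical and of different types. We call (1.1) an *elliptical mixture with $m$ components*. The requirement on the types excludes no distribution, since terms of the same type merge into one elliptical term. The laws of the $m$ vectors $Z$ are unknown and may all differ.

Fix nonzero vectors $a_1,a_2,\dots$, and let $P^{(\gamma)}$ be the distribution function of $a_\gamma'X$ when $X$ has the law $P$. Our problem is to estimate $m$ from samples of $P^{(1)},\dots,P^{(s)}$, with a number $s$ that depends only on $m$ and $k$.

Henna (n.d., Theorems 3.1 and 3.2) solved this problem for normal components with different means and parameters in a compact set. His guarantee requires $s>m(m-1)(k-1)/2$. Fraiman *et al.* (2023) showed that $k(k+1)/2$ suitable directions determine a single elliptical distribution. Fraiman *et al.* (2024) showed that $(2m-1)(k^2+k-2)/2+1$ suitable directions determine a mixture of $m$ normal distributions, or of $m$ $t$-distributions. These are the results closest to ours. Vandermeulen (2026) has results in the same spirit for mixtures of product measures.

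More is known when the $k$-dimensional distribution or sample is available. Holzmann *et al.* (2006) proved identifiability of elliptical mixtures under conditions on the generators. Gassiat and van Handel (2013) obtained strong consistency for location mixtures without a bound on $m$, and Gassiat and Naulet (2026) obtained minimax error rates for normal location mixtures. Teng *et al.* (2026) select the number of clusters in a semiparametric elliptical model.

Here Henna's conclusion is proved for all mixtures (1.1), with $s=m(k+2)^2$. The arguments of Henna and of Fraiman *et al.* (2024) rest on the identifiability of each projected mixture. That property fails for (1.1), where one projection cannot even distinguish one component from two. We therefore treat the $s$ projections together, as a system of functional equations for the unknown generators. The system is shown to force an analytic form on its solutions, and a comparison of singularities then shows that they vanish.

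Section 2 describes the directions and gives preliminary lemmas. Section 3 contains the uniqueness theorem, the estimator and its consistency. Section 4 gives the lower bound, and Section 5 discusses the results. The functional equations are solved in Appendix A.

## 2. Notations and preliminary lemmas

Put $d=k(k+1)/2$. An elliptical distribution of type $(\mu,\Sigma)$ has the characteristic function

$$e^{i\xi'\mu}\psi(\sigma(\xi)),\qquad \sigma(\xi)=(\xi'\Sigma\xi)^{1/2},\tag{2.1}$$

where the *generator* $\psi$ is the characteristic function of the first coordinate of $Z$. This coordinate is symmetric, and it has a density because $k\ge2$ and $Z\ne0$. Hence $\psi$ is real and continuous, $\psi(t)\to0$ as $t\to\infty$, and every $P^{(\gamma)}$ is continuous.

Let $\omega$ be a finite list of real parameters, some of which form positive definite matrices. Call $F(\omega,a)$ *elementary* if it is obtained by finitely many sums, products and exponentials from the rational numbers, $i$, the coordinates of $\omega$ and $a$, and the functions $\log(a'\Sigma a)$ with $\Sigma$ one of these matrices. There are countably many elementary functions, and each is real analytic for $a\neq0$.

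Write $\operatorname{td}(\omega)$ for the transcendence degree of $\mathbb Q(\omega)$ over $\mathbb Q$. It is at most the length of $\omega$. A complex parameter is counted as two real ones. The sequence $\{a_\gamma\}$ is called *generic* if the following hold.

(i) The coordinates of all the $a_\gamma$ are algebraically independent over $\mathbb Q$.

(ii) If $F$ is elementary and $F(\omega,\cdot)\not\equiv0$, then $F(\omega,a_\gamma)=0$ for at most $\operatorname{td}(\omega)$ indices $\gamma$.

This definition does not refer to the mixture. The next lemma is a dimension count of the kind used by Sontag (2002) and Amir *et al.* (2023).

**LEMMA 2.1.** *Independent random vectors $a_1,a_2,\dots$ with densities on $\mathbb R^k$ form a generic sequence with probability one.*

PROOF. Property (i) is clear. If $\operatorname{td}(\omega)=e$, then $\omega$ lies in a real algebraic set of dimension at most $e$ defined over $\mathbb Q$. There are countably many such sets, and each is a finite union of analytic manifolds of dimension at most $e$ (Bochnak *et al.* (1998)). So we may fix $F$, one such manifold $W$, and $e+1$ indices, say $1,\dots,e+1$.

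Suppose that $\omega\in W$ and that $F(\omega,\cdot)\not\equiv0$ vanishes at $a_1,\dots,a_{e+1}$. As $\mathbb R^k\setminus\{0\}$ is connected, these zeros have finite order. Thus, for each $\gamma$, some derivative in $a$ of $\operatorname{Re}F$ or $\operatorname{Im}F$, possibly of order zero, vanishes at $(\omega,a_\gamma)$ and has a nonzero gradient in $a$ there.

For each of the countably many choices of derivatives, these conditions define a submanifold of $W\times\mathbb R^{k(e+1)}$ of codimension $e+1$. Its dimension is less than $k(e+1)$, so its projection on $\mathbb R^{k(e+1)}$ is a null set. ∎

Vectors are called *free* over a field $K\subset\mathbb R$ if their coordinates are jointly algebraically independent over $K$.

**LEMMA 2.2.** *Assume (i), and let $K$ have transcendence degree at most $e$. Then $a_1,\dots,a_s$ include $s-e$ vectors which are free over $K$. Further, let $\Sigma_1,\dots,\Sigma_q$ be pairwise nonproportional positive definite matrices over $K$, and let $\{a_\gamma:\gamma\in\Gamma\}$ be a finite free set. Then different maps $c:\Gamma\to\{1,\dots,q\}$ give different values of $\prod_{\gamma\in\Gamma}a_\gamma'\Sigma_{c(\gamma)}a_\gamma$.*

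PROOF. Adjoin $a_1,\dots,a_s$ to $K$ in turn. Each step raises the transcendence degree by at most $k$, and the total increase is at least $ks-e$. So at least $s-e$ steps raise it by $k$, and the vectors of these steps are free. The products in the second assertion are different polynomials over $K$ in the coordinates. ∎

For positive integers $\kappa$ and $\ell$, let $\mathcal E(\kappa,\ell)$ be the class of elliptical mixtures with at most $\ell$ components, all of whose matrices have condition number at most $\kappa$. Let $\|\cdot\|$ be the supremum norm.

**LEMMA 2.3.** *Assume (i) and $s\ge k$. Let $P$ be an elliptical mixture such that*

$$\inf_{Q\in\mathcal E(\kappa,\ell)}\ \max_{\gamma\le s}\|Q^{(\gamma)}-P^{(\gamma)}\|=0 .$$

*Then the infimum is attained.*

PROOF. A minimizing sequence is tight, because $a_1,\dots,a_k$ are linearly independent. Write its members with $\ell$ terms, allowing zero weights, and pass to a subsequence along which the weights converge. Discard the terms whose weights tend to zero. Each remaining sequence of components is tight.

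Its centres are bounded, since a ball of probability greater than $1/2$ meets its reflection in the centre and hence contains the centre. Scale the matrices so that their eigenvalues lie in $[1,\kappa]$. Then the laws of the vectors $Z$ are tight too.

Along a further subsequence, each component converges weakly to the law of some $\mu+\Sigma^{1/2}Z$, with $Z$ orthogonally invariant and the eigenvalues of $\Sigma$ in $[1,\kappa]$. The limit mixture $Q$ satisfies $Q^{(\gamma)}=P^{(\gamma)}$ for $\gamma\le s$. These functions are continuous, so no limit $Z$ has an atom at $0$. After merging terms of equal type we have $Q\in\mathcal E(\kappa,\ell)$. ∎

## 3. An estimator and its asymptotic property in the case of an elliptical mixture

In this section $\{a_\gamma\}$ is a fixed generic sequence. Lemma A.1 gives the following uniqueness theorem.

**THEOREM 3.1.** *Let $P$ and $Q$ be elliptical mixtures with $m$ and $m'$ components, and let*

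$$2s\ge(m+m')(k+2)^2 .$$

*If $P^{(\gamma)}=Q^{(\gamma)}$ for $\gamma=1,\dots,s$, then $m=m'$, and the two mixtures have the same types, weights and components up to their order.*

PROOF. List the $N\le m+m'$ types occurring in $P$ or $Q$, and fix a representative $(\mu_j,\Sigma_j)$ of each. Let $p_j,q_j$ be the weights of the $j$-th type in $P,Q$, an absent type having weight zero. Let $\psi_j^P,\psi_j^Q$ be the corresponding generators.

By (2.1), the functions $\psi_j=p_j\psi_j^P-q_j\psi_j^Q$ satisfy (A.1). For $k\ge2$ we have $(k+2)^2\ge2(d+k+3)$, so $s\ge N(d+k+3)$. Lemma A.1 gives $\psi_j\equiv0$ for all $j$. Taking $t=0$ gives $p_j=q_j$, and then $\psi_j^P=\psi_j^Q$. ∎

In particular, the number $m$ in (1.1) is a function of $P$.

For each $\gamma$, let $Y_1^{(\gamma)},Y_2^{(\gamma)},\dots$ be independent observations from $P^{(\gamma)}$, and let $F_n^{(\gamma)}$ be the empirical distribution function of the first $n$. The dependence between different $\gamma$ is arbitrary. Thus one may project a single $k$-dimensional sample, as Henna does, or draw a separate sample for each direction.

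Let $s_n$ be a nondecreasing sequence of positive integers, the main case being a constant one. Let $\lambda(n)>0$ satisfy $\lambda^2(n)/n\to0$, and put

$$S_n(\kappa,\ell)=\inf_{Q\in\mathcal E(\kappa,\ell)}\ \max_{\gamma\le s_n}\|F_n^{(\gamma)}-Q^{(\gamma)}\| .\tag{3.1}$$

This is an infimum of continuous functions of the data, and so is measurable.

Order the pairs $(\kappa,\ell)$ with $\ell\le\kappa$ lexicographically, so that each has finitely many predecessors. Define $\hat m_n$ as the value of $\ell$ in the first pair such that

$$\ell(k+2)^2\le s_n\qquad\text{and}\qquad S_n(\kappa,\ell)\le\lambda(n)/\sqrt n .\tag{3.2}$$

Put $\hat m_n=0$ if there is no such pair. Thresholding a minimum distance is the idea of Henna (1985). Searching through a list of closed classes follows Dembo and Peres (1994).

**THEOREM 3.2.** *Let $P$ be any elliptical mixture with $m$ components, and assume that $\lim s_n\ge m(k+2)^2$. Then, for all sufficiently large $n$,*

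$$\Pr\{\hat m_n\ne m\}\le2s_ne^{-2\lambda^2(n)} .\tag{3.3}$$

*Assume further either that $\sum_ns_ne^{-2\lambda^2(n)}<\infty$, or that $s_n$ is bounded and $\liminf\lambda^2(n)/\log\log n>1/2$. Then*

$$\Pr\{\hat m_n=m\text{ for all sufficiently large }n\}=1 .\tag{3.4}$$

PROOF. Let $\kappa_0$ be the least integer which is at least $m$ and at least every condition number in $P$. Consider a pair $(\kappa,\ell)$ that precedes $(\kappa_0,m)$ and satisfies $\ell(k+2)^2\le\lim s_n$. Put $s=\max(m,\ell)(k+2)^2$, so that $s\le s_n$ for large $n$. We claim that

$$\inf_{Q\in\mathcal E(\kappa,\ell)}\max_{\gamma\le s}\|Q^{(\gamma)}-P^{(\gamma)}\|>0 .\tag{3.5}$$

Otherwise Lemma 2.3 and Theorem 3.1 give $\ell\ge m$ and $\kappa\ge\kappa_0$, contrary to the choice of the pair. There are finitely many such pairs, so the infima (3.5) have a common lower bound $\delta>0$.

Let $E_n$ be the event that $\max_{\gamma\le s_n}\|F_n^{(\gamma)}-P^{(\gamma)}\|\le\lambda(n)/\sqrt n$, and let $n$ be large. On $E_n$ the pair $(\kappa_0,m)$ satisfies (3.2), whereas each pair considered above has

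$$S_n(\kappa,\ell)\ge\delta-\lambda(n)/\sqrt n>\lambda(n)/\sqrt n .$$

So $\hat m_n=m$ on $E_n$.

The inequality $\Pr\{\sqrt n\|F_n^{(\gamma)}-P^{(\gamma)}\|>\lambda\}\le2e^{-2\lambda^2}$ of Massart (1990) now gives (3.3). Under the first further assumption, (3.4) follows from the Borel–Cantelli lemma. Under the second, it follows from the law of Chung (1949), by which $\limsup(2n/\log\log n)^{1/2}\|F_n^{(\gamma)}-P^{(\gamma)}\|=1$ almost surely. ∎

*Remark 3.1.* If no bound on $m$ is available, let $s_n\le n$ tend to infinity as slowly as desired, and take $\lambda^2(n)=2\log(n+1)$. Then (3.4) holds for every elliptical mixture.

*Remark 3.2.* Normal components with different means have different types, so every mixture in Henna's Theorem 3.2 is covered. So are equal means with nonproportional covariance matrices, which his Remark 3.1 excludes. Normal terms with equal means and proportional covariance matrices form one elliptical distribution and are counted once.

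## 4. A lower bound for the number of directions

We now show that the number of directions must grow linearly in $m$, however they are chosen.

**THEOREM 4.1.** *For any $s\ge1$ and any nonzero $a_1,\dots,a_s$, there are elliptical mixtures $P$ and $Q$, with $s+1$ and $s$ components respectively, such that $P^{(\gamma)}=Q^{(\gamma)}$ for $\gamma=1,\dots,s$.*

PROOF. Take pairwise nonproportional positive definite matrices $\Sigma_0,\dots,\Sigma_s$, and put $x_{\gamma j}=\frac12\log(a_\gamma'\Sigma_ja_\gamma)$. We first find real integrable functions $f_0,\dots,f_s$ with $f_0>0$ and

$$\sum_{j=0}^sf_j(x-x_{\gamma j})=0\qquad(\gamma=1,\dots,s).\tag{4.1}$$

The finitely supported real measures on $\mathbb R$ form an integral domain under convolution. Over this ring, (4.1) consists of $s$ linear equations in $s+1$ unknowns, so it has a nonzero solution. Convolution with the indicator of $[0,1]$ gives a nonzero solution in compactly supported functions.

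If all their integrals vanish, replace the functions by their primitives, which again form a compactly supported solution. This can be repeated only finitely often, because a nonzero entire Fourier transform vanishes to finite order at $0$. After relabelling and scaling, we may therefore assume that $\int f_0=1$.

Now convolve all the functions with $e^{-\varepsilon|x|}$. As $\varepsilon\to0$, the function $e^{\varepsilon|x|}(f_0*e^{-\varepsilon|\cdot|})(x)$ tends to $1$ uniformly. So the new $f_0$ is positive for small $\varepsilon$.

Put $G_j(f)=\int N(0,e^{2x}\Sigma_j)f(x)\,dx$. For $f>0$ this is a positive multiple of an elliptical distribution of type $(0,\Sigma_j)$. Its projection by $a_\gamma$ is $\int N(0,e^{2x})f(x-x_{\gamma j})\,dx$. Define

$$Q=c\sum_{j=1}^sG_j(|f_j|+f_0),\qquad P=Q+c\sum_{j=0}^sG_j(f_j),$$

where $c$ gives $Q$ total mass one. By (4.1), $P$ has the same $s$ projections as $Q$, and hence the same mass. Since $f_0>0$ and $|f_j|+f_j+f_0>0$, the numbers of components are as stated. ∎

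If the $s$ samples are independent of one another, the data have the same law under $P$ and $Q$. Hence for $s<m$ no estimator is consistent at all mixtures with at most $m$ components. The least number of directions for which such an estimator exists therefore lies between $m$ and $m(k+2)^2$, for every $m\ge2$.

## 5. Discussion

Theorem 3.2 removes three assumptions from Henna's theorem: that the family of components is known, that the parameter set is compact, and that the means differ. It also lowers the guaranteed number of directions from quadratic to linear in $m$.

For mixtures known to be normal or $t$, the number of Fraiman *et al.* (2024) is smaller than ours, although both are of order $mk^2$. Theorem 3.1 shows that this order still suffices when every component carries an unknown function. Theorem 4.1 shows that in this model the dependence on $m$ cannot be improved.

Some questions remain open. The best dependence on $k$ is not determined. Our directions can be drawn once at random and then serve for all mixtures, but we do not know whether an explicit condition of general position would suffice. The sample size from which (3.3) holds depends on $P$. Finally, (3.1) is an infinite-dimensional minimization, and no claim is made about its computational cost.

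## Appendix A

Throughout, $\{a_\gamma\}$ is generic. We write $\sigma_j(a)=(a'\Sigma_ja)^{1/2}$, $\sigma_{\gamma j}=\sigma_j(a_\gamma)$ and $b_{\gamma j}=a_\gamma'\mu_j$.

**LEMMA A.1.** *Let $(\mu_j,\Sigma_j)$, $j=1,\dots,N$, be different types, and let $s\ge N(d+k+3)$. Let $\psi_1,\dots,\psi_N$ be real continuous functions on $[0,\infty)$ which tend to zero at infinity and satisfy*

$$\sum_{j=1}^Ne^{itb_{\gamma j}}\psi_j(\sigma_{\gamma j}t)=0\qquad(t>0,\ \gamma=1,\dots,s).\tag{A.1}$$

*Then every $\psi_j$ vanishes identically.*

The proof follows four lemmas. Lemma A.2 is a division estimate of the Ehrenpreis–Malgrange kind. Lemma A.4 uses the Mellin transform as in the theory of conical singularities (Kondrat'ev (1967)). The passage from a dilation equation to functions of exponential type in Lemma A.5 is familiar from refinement equations (Daubechies and Lagarias (1991)).

An *exponential sum* is a finite sum $\Delta(w)=\sum c_\nu e^{x_\nu w}$ with different real $x_\nu$.

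**LEMMA A.2.** *Let $\Delta\not\equiv0$ be an exponential sum and let $\varepsilon>0$. There is a constant $C$ such that, for every $w$ and every $f$ holomorphic on $|\zeta-w|\le\varepsilon$,*

$$|f(w)|\le Ce^{C|\operatorname{Re}w|}\max_{|\zeta-w|\le\varepsilon}|\Delta(\zeta)f(\zeta)| .$$

PROOF. Norm the span of the functions $e^{x_\nu\zeta}$ by the coefficients. Each element of norm one has no zero on some circle about $0$ of radius at most $\varepsilon$. By compactness, the circle can be chosen so that the modulus on it exceeds a fixed positive constant. The function $\Delta(w+\cdot)$ lies in this span and has norm at least $C^{-1}e^{-C|\operatorname{Re}w|}$. Apply the maximum principle to $f$ on the corresponding circle about $w$. ∎

In Lemmas A.3–A.5 the assumptions of Lemma A.1 are in force, and $\psi=(\psi_1,\dots,\psi_N)'$. We may multiply any $\Sigma_j$ by a positive constant, rescaling the argument of $\psi_j$ accordingly.

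**LEMMA A.3.** *After such a rescaling, there is a polynomial matrix $B(z)$, with $\det B(z)=z^r$, such that $\chi=B\psi$ satisfies, for $t>0$,*

$$\sum_j\phi_{\gamma j}(t)\chi_j(\sigma_{\gamma j}t)=0\qquad(\gamma=1,\dots,s),\tag{A.2}$$

$$A(t)\chi(t)=\sum_\nu A_\nu(t)\chi(\theta_\nu t).\tag{A.3}$$

*Here the last sum is finite, $0<\theta_\nu\le\theta<1$, and the functions $\phi_{\gamma j}$ and the matrices $A,A_\nu$ are entire of exponential type. Moreover:*

(a) *$A(z)$ has rank $N$ for every $z\in\mathbb C$, and each of its minors of order $N$ has the form $z^{-r}\Delta(iz)$ with $\Delta$ an exponential sum.*

(b) *The $s\times N$ matrix $V(w)=(\phi_{\gamma j}(0)\sigma_{\gamma j}^w)$ has rank $N$ for every $w\in\mathbb C\setminus\mathbb Z$.*

PROOF. Divide the indices into classes $J_1,\dots,J_q$ of proportional matrices, and put $N_c=|J_c|$. Make the matrices of class $c$ equal to one matrix $\Sigma_{(c)}$, with corresponding function $\sigma_{(c)}$. The centres within a class are different.

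*Choice of scales.* By Lemma 2.2, there are $s-qd$ vectors among $a_1,\dots,a_s$ which are free over the field generated by the $\Sigma_{(c)}$. Take $N(d+k+3)-qd$ of them. Partition their indices into sets $\Gamma_c$ of sizes

$$|\Gamma_c|=N_c(d+k+3)-d$$

so as to maximize $\prod_c\prod_{\gamma\in\Gamma_c}\sigma_{(c)}(a_\gamma)$. The maximizer is unique by Lemma 2.2. For $c\ne c'$ put

$$\delta(c,c')=\min_{\gamma\in\Gamma_c}\log\{\sigma_{(c)}(a_\gamma)/\sigma_{(c')}(a_\gamma)\}.$$

The sum of $\delta$ around any simple cycle of classes is positive. Otherwise, moving a minimizing index from each class to the next would give another maximizer.

Shortest path distances for the lengths $\delta-\varepsilon$, with $\varepsilon>0$ small, therefore give numbers $x_c$ with $x_{c'}-x_c<\delta(c,c')$. After multiplying $\Sigma_{(c)}$ by $e^{2x_c}$ we have

$$\sigma_{(c)}(a_\gamma)>\sigma_{(c')}(a_\gamma)\qquad(\gamma\in\Gamma_c,\ c'\ne c).\tag{A.4}$$

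*Change of unknowns.* Fix $c$, and let $U_c=\{u:\sigma_{(c)}(u)=1\}$. For complex $z\ne0$, the functions $e^{izu'\mu_j}$, $j\in J_c$, are linearly independent on $U_c$.

To see this, take an ellipse $u=u_1\cos x+u_2\sin x$ in $U_c$ such that the numbers $u_1'\mu_j$ are different. With $\zeta=e^{ix}$, the functions become $\exp\{iz(\alpha_j\zeta+\bar\alpha_j/\zeta)\}$ with different $\alpha_j$. A linear relation extends to all $\zeta\ne0$. Letting $\zeta\to\infty$ along a ray on which the numbers $\operatorname{Re}(iz\alpha_j\zeta)$ are different shows that the relation is trivial.

Start with $\phi_j(z,u)=e^{izu'\mu_j}$ and $\chi_j=\psi_j$ for $j\in J_c$. Whenever $\sum v_j\phi_j(0,\cdot)=0$ on $U_c$ with some $v_l=1$, make the simultaneous replacements

$$\phi_l\to z^{-1}\sum_jv_j\phi_j,\qquad \chi_l(t)\to t\chi_l(t),\qquad \chi_j\to\chi_j-v_j\chi_l\quad(j\ne l).$$

For $u\in U_c$, the $\phi_j$ remain entire of exponential type in $z$, and $\sum_j\phi_j(t,u)\chi_j(t)$ is unchanged. The substitution on $\chi$ is polynomial with determinant $t$.

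For suitable fixed points $u_h\in U_c$, the entire function $\det(\phi_j(z,u_h))$ is not identically zero, and each step divides it by $z$. So the process stops, and then the $\phi_j(0,\cdot)$ are linearly independent on $U_c$.

Let $K_c\subset\mathbb C$ be the algebraic closure of the field generated by $\Sigma_{(c)}$ and the $\mu_j$, $j\in J_c$. Points with coordinates in $K_c$ are dense in $U_c$. By induction, each relation can therefore be chosen over $K_c$, and the Taylor coefficients of the $\phi_j$ in $z$ are polynomials in $u$ over $K_c$.

Doing this for every class defines a block diagonal matrix $B$. It gives (A.2) with $\phi_{\gamma j}(z)=\phi_j(\sigma_{\gamma j}z,a_\gamma/\sigma_{\gamma j})$.

For $\gamma\in\Gamma_c$, replace $t$ in (A.2) by $t/\sigma_{(c)}(a_\gamma)$, and move the terms of the other classes to the right. By (A.4) this gives (A.3), where $A(z)$ is block diagonal with blocks

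$$\big(\phi_j(z,a_\gamma/\sigma_{(c)}(a_\gamma))\big)_{\gamma\in\Gamma_c,\ j\in J_c}.$$

*Proof of* (a). The nonzero entries of $A(z)B(z)$ have the form $e^{izx}$ with $x$ real. This gives the form of the minors. A block with $N_c=1$ never vanishes.

Let $N_c\ge2$, and suppose that the block has a null vector $v$ at $z$, with one entry equal to $1$. The function $a\mapsto\sum v_j\phi_j(z,a/\sigma_{(c)}(a))$ is not identically zero, but it vanishes at $a_\gamma$ for all $\gamma\in\Gamma_c$.

For $z\neq0$ it is a linear combination of the functions $\exp\{iza'\mu_j/\sigma_{(c)}(a)\}$. For $z=0$ it is a polynomial in $a/\sigma_{(c)}(a)$. In both cases it is elementary, with parameters algebraic over $\Sigma_{(c)}$, the $\mu_j$, and the real and imaginary parts of $z$ and $v$. Their transcendence degree is at most

$$d+kN_c+2+2(N_c-1)<|\Gamma_c|,$$

which contradicts (ii).

*Proof of* (b). A null vector of $V(w)$, with one entry equal to $1$, gives an elementary function

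$$F(a)=\sum_c\sigma_{(c)}(a)^w\,\pi_c(a/\sigma_{(c)}(a))$$

that vanishes at $a_1,\dots,a_s$. Here the $\pi_c$ are polynomials, and one of them, say $\pi_1$, is not identically zero on its ellipsoid. The transcendence degree of the parameters is at most $N(d+k+2)<s$. So $F\equiv0$ by (ii).

Restrict $F$ to a line $u_1+xu_2$, with $u_1,u_2$ linearly independent and $\pi_1(u_1/\sigma_{(1)}(u_1))\ne0$. Choose $u_2$ so that

$$\sigma_{(1)}(u_2)/\sigma_{(c)}(u_2)\ne\sigma_{(1)}(u_1)/\sigma_{(c)}(u_1)\qquad(c\ne1).$$

Each quadratic $\sigma_{(c)}^2(u_1+xu_2)$ has two nonreal conjugate roots. The first quadratic is proportional to none of the others, and so shares no root with them.

Continue the identity $F=0$ from $x=0$ along a loop which goes twice around one root of the first quadratic and around no other root. Every $\sigma_{(c)}$ returns to its initial value. The first term of $F$ is multiplied by $e^{2\pi iw}$, and the other terms are unchanged. Hence $e^{2\pi iw}=1$, that is, $w\in\mathbb Z$. ∎

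We shall twice use the following observation. If $f$ is a meromorphic vector and $M$ is a holomorphic matrix of full column rank at a point where $Mf$ is holomorphic, then $f$ has no pole at that point.

**LEMMA A.4.** *There are vectors $h_0,\dots,h_L$, holomorphic near $0$, such that for small $t>0$*

$$\chi(t)=\sum_{l=0}^Lh_l(t)(\log t)^l.\tag{A.5}$$

PROOF. Let $\mathcal L$ be the space of vectors of polynomials in $t$ and $\log t$. Let $\mathcal H_\beta$ be the space of locally square integrable vectors $f$ on $(0,\infty)$ with $\int_0^1|f|^2t^{-2\beta-1}dt<\infty$.

If $f\in\mathcal H_\beta$ vanishes for large $t$, its Mellin transform $\tilde f(w)=\int_0^\infty f(t)t^{-w-1}dt$ is holomorphic for $\operatorname{Re}w<\beta$. We use the Paley–Wiener theorem (Rudin (1987), Chapter 19) in the following form. The transforms of the members of $\mathcal H_\beta$ supported in $(0,1]$ are exactly the holomorphic functions on $\operatorname{Re}w<\beta$ whose $L^2$ norms on vertical lines are bounded. Note also that $t^n(\log t)^l1_{(0,1]}$ has the transform $(-1)^ll!/(n-w)^{l+1}$.

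*An expansion to every order.* Since $\chi$ is bounded near $0$, it lies in $\mathcal H_{-1/2}$. We show that, for $\beta\ge-1/2$,

$$\chi\in\mathcal L+\mathcal H_\beta\quad\Longrightarrow\quad\chi\in\mathcal L+\mathcal H_{\beta+1/2}.\tag{A.6}$$

Write $\chi=p+\rho$ on $(0,1]$, where $p\in\mathcal L$ and $\rho\in\mathcal H_\beta$, and set $\rho=0$ on $(1,\infty)$. Put

$$g_\gamma(t)=\sum_j\phi_{\gamma j}(0)\rho_j(\sigma_{\gamma j}t).$$

By (A.2) and Taylor's formula for the $\phi_{\gamma j}$, we have $g\in\mathcal L+\mathcal H_{\beta+1}$. Also $g$ vanishes for large $t$.

Thus $\tilde g$ continues meromorphically to $\operatorname{Re}w<\beta+1$, with poles only at integers. By Plancherel's theorem, it is square integrable with respect to area on the part $|\operatorname{Im}w|\ge1/2$ of each closed vertical strip in this half-plane.

We have $V(w)\tilde\rho(w)=\tilde g(w)$ for $\operatorname{Re}w<\beta$. By (b), some minor $\Delta$ of $V$ of order $N$ is a nonzero exponential sum. Cramer's rule gives $\Delta\tilde\rho=G$, where $G$ is $\tilde g$ multiplied by an entire matrix that is bounded on vertical strips.

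So $\tilde\rho$ continues meromorphically to $\operatorname{Re}w<\beta+1$, and $V\tilde\rho=\tilde g$ persists there. By (b), the only possible pole of $\tilde\rho$ is the integer in $[\beta,\beta+1)$, which is nonnegative. Its principal part is the transform of $p^*1_{(0,1]}$ for some $p^*\in\mathcal L$.

For $\beta-1\le\operatorname{Re}w\le\beta+1/2$ and $|\operatorname{Im}w|\ge1$, Lemma A.2 and the mean value inequality give

$$|\tilde\rho(w)|^2\le C\max_{|\zeta-w|\le1/8}|G(\zeta)|^2\le C'\iint_{|\zeta-w|\le1/4}|G|^2 .$$

Integrate over $\operatorname{Im}w$. It follows that $\tilde\rho$ minus its principal part has bounded $L^2$ norms on the vertical lines of this strip. The same holds for $\operatorname{Re}w\le\beta-1$ by Plancherel's theorem. The Paley–Wiener theorem gives $\rho-p^*1_{(0,1]}\in\mathcal H_{\beta+1/2}$, which proves (A.6).

*Convergence.* By (a), $A$ has a holomorphic left inverse on a disc $|z|\le\delta<1$. So on $(0,\delta]$ equation (A.3) gives $\chi=T\chi$, where

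$$(Tf)(t)=\sum_\nu C_\nu(t)f(\theta_\nu t)$$

and the $C_\nu$ are holomorphic and bounded on the disc. Choose a positive integer $n$ with $\theta^n\sum_\nu\sup|C_\nu|\le1/2$, where $|\cdot|$ is the operator norm. Then $T$ contracts the norm $(\int_0^\delta|f|^2t^{-2n-1}dt)^{1/2}$ by the factor $1/2$.

By (A.6), we can write $\chi=p+\rho$ with $p\in\mathcal L$ and $\rho\in\mathcal H_n$. Put $f=Tp-p=\rho-T\rho$. Then

$$\chi=p+\sum_{e\ge0}T^ef,$$

with convergence in this norm. The function $f$ has the form $\sum_{l\le L}f_l(t)(\log t)^l$ with $f_l$ holomorphic on the disc. Its norm is finite, which forces $f_l(z)=O(|z|^n)$.

Each dilation factor in $T^e$ is at most $\theta^e$ and has logarithm $O(e)$. Hence $T^ef$ has the same form, with coefficients bounded on the disc by $C2^{-e}(1+e)^L$. Summing over $e$ gives (A.5). ∎

**LEMMA A.5.** *There are entire functions $g_{jl}$ of exponential type, real on the real axis, such that*

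$$t^r\psi_j(t)=\sum_{l=0}^Lg_{jl}(t)(\log t)^l\qquad(t>0).\tag{A.7}$$

PROOF. The powers of $\log t$ are linearly independent over the functions holomorphic at $0$. So (A.3) and (A.5) give, near $0$,

$$A(z)h_l(z)=\sum_\nu A_\nu(z)\sum_{l'\ge l}\binom{l'}{l}(\log\theta_\nu)^{l'-l}h_{l'}(\theta_\nu z).\tag{A.8}$$

If all $h_l$ are holomorphic for $|z|<R$, the right side is holomorphic for $|z|<R/\theta$. Cramer's rule continues $h_l$ meromorphically to this larger disc, and (a) excludes poles. Hence the $h_l$ are entire. Both sides of (A.5) satisfy (A.3), and $A(t)$ is injective, so (A.5) extends in the same steps to all $t>0$.

Let $M(R)=\max_l\max_{|z|\le R}|h_l(z)|$, and fix $\theta'\in(\theta,1)$. Apply Cramer's rule to (A.8), and then Lemma A.2 in the variable $w=iz$, using the form of the minors in (a). For large $R$ this gives

$$M(R)\le e^{CR}M(\theta(R+1))\le e^{CR}M(\theta'R).$$

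Iteration shows that the $h_l$ are of exponential type.

Since $z^rB(z)^{-1}$ is a polynomial matrix, (A.7) follows. The $g_{jl}$ are real on the real axis because $\psi_j$ is real and the expansion is unique. ∎

We need the following facts from Pólya's theory (Boas (1954), Chapter 5). Let $g(z)=\sum g_nz^n$ be a nonzero entire function of exponential type. Its Borel transform $\sum n!g_n\zeta^{-n-1}$ is holomorphic outside a smallest compact convex set $K(g)$, called its diagram. The transform continues from infinity to an open half-plane if and only if that half-plane misses $K(g)$.

The function $g$ has exponential type zero if and only if $K(g)=\{0\}$. For real $b$ and $\sigma>0$, the diagram of $e^{ibz}g(\sigma z)$ is $ib+\sigma K(g)$. If $g$ is real on the real axis, then $K(g)$ is invariant under conjugation. We count the zero function as having exponential type zero.

PROOF OF LEMMA A.1. Substitute (A.7) in (A.1) and compare the powers of $\log t$. For all $\gamma\le s$, all $l$ and all complex $z$, we obtain

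$$\sum_j\sigma_{\gamma j}^{-r}e^{izb_{\gamma j}}\sum_{l'\ge l}\binom{l'}{l}(\log\sigma_{\gamma j})^{l'-l}g_{jl'}(\sigma_{\gamma j}z)=0.\tag{A.9}$$

*All $g_{jl}$ have exponential type zero.* Suppose not, and take the largest $l$ for which the set

$$J=\{j:g_{jl}\text{ has positive exponential type}\}$$

is nonempty. Put $K_j=K(g_{jl})$ for $j\in J$. In (A.9), the term with $j\in J$ and $l'=l$ has the diagram $K_{\gamma j}=ib_{\gamma j}+\sigma_{\gamma j}K_j$. Every other nonzero term has a diagram consisting of one point $ib_{\gamma h}$.

We choose a real linear functional $\eta$ on $\mathbb C$ with two properties. First, it attains its maximum on each $K_j$ at a single point $\zeta_j$. Secondly, for each $\gamma\le s$, its maximum on $\bigcup_{j\in J}K_{\gamma j}$ is attained at a point

$$y=ib_{\gamma j}+\sigma_{\gamma j}\zeta_j\qquad\text{with }\zeta_j\ne0 .\tag{A.10}$$

If every $K_j$ lies on the imaginary axis, each is a nondegenerate segment symmetric about $0$, and $\eta=\operatorname{Im}$ will do. Otherwise, for one choice of sign and all $\eta$ near $\pm\operatorname{Re}$, the maximum on the union exceeds every $\eta(ib_{\gamma h})$, for each $\gamma\le s$. All but countably many directions of $\eta$ have the first property, so a suitable $\eta$ exists. Put $\zeta_h=0$ for $h\notin J$.

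Fix $\gamma$, and take $y$ and $j$ as in (A.10). We claim that $y$ lies in the diagram of another term of (A.9).

The Borel transforms of the terms sum to zero on the half-plane $H=\{\eta>\eta(y)\}$ with finitely many points removed. If the claim were false, the transform with diagram $K_{\gamma j}$ would therefore continue from $H$ to a disc about $y$. For small $\varepsilon>0$, the set $K_{\gamma j}\cap\{\eta\ge\eta(y)-\varepsilon\}$ lies in the concentric disc of half the radius.

The annulus between the two discs meets $H_\varepsilon=\{\eta>\eta(y)-\varepsilon\}$ in a connected set which meets $H$. So the continuation agrees there with the original transform, and the two define a holomorphic function on $H_\varepsilon$. This is impossible, because $H_\varepsilon$ contains $y\in K_{\gamma j}$. The claim follows.

By the claim and the maximality of $\eta(y)$, the point $y$ equals $ib_{\gamma h}$ or $ib_{\gamma h}+\sigma_{\gamma h}\zeta_h$ for some $h\ne j$. Thus each of $a_1,\dots,a_s$ is a zero of the elementary function

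$$\prod_{j:\zeta_j\ne0}\ \prod_{h\ne j}\{ia'(\mu_j-\mu_h)+\zeta_j\sigma_j(a)\}\{ia'(\mu_j-\mu_h)+\zeta_j\sigma_j(a)-\zeta_h\sigma_h(a)\}.$$

No factor vanishes identically, as is seen by separating the odd and even parts in $a$. For a factor of the first kind, the even part is nonzero. For a factor of the second kind, vanishing would make the $j$-th and $h$-th types equal.

The factors are real analytic on the connected set $\mathbb R^k\setminus\{0\}$, so the product is not identically zero. It has at most $N(d+k+2)<s$ real parameters, which contradicts (ii).

*All $g_{jl}$ are polynomials.* By Lemma 2.2, at least $s-N(d+k)\ge N$ of the vectors $a_1,\dots,a_s$ are free over the field generated by all $\mu_j$ and $\Sigma_j$. For such a vector $a_\gamma$, different centres give different numbers $b_{\gamma j}$.

Group the terms of (A.9) by their centres. The Borel transform of each group is holomorphic off one point, these points are different, and the transforms sum to zero. So each transform is entire. It vanishes at infinity, and is therefore zero. Hence, for these $\gamma$, (A.9) holds with $j$ restricted to $I=\{j:\mu_j=\mu\}$, for any centre $\mu$. The common exponential factor can then be cancelled.

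The matrices $\Sigma_j$, $j\in I$, are pairwise nonproportional. Take $|I|$ of the free vectors. By Lemma 2.2, the expansion of the corresponding determinant $\det(\sigma_{\gamma j}^w)$ is a signed sum of $w$-th powers of different positive numbers. So the determinant is nonzero for large real $w$.

Compare the coefficients of $z^n$ in the restricted equations, successively for $l=L,L-1,\dots,0$. For all large $n$, the matrix $(\sigma_{\gamma j}^{n-r})$ is invertible, and so the $n$-th Taylor coefficient of every $g_{jl}$, $j\in I$, is zero.

By (A.7), each $\psi_j$ is now a finite linear combination of functions $t^n(\log t)^l$ with $n\in\mathbb Z$ and $l\ge0$. Boundedness near $0$ excludes the terms with $n<0$. Convergence to zero at infinity then excludes all the others. Hence $\psi_j\equiv0$. ∎
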